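# Habitual Batching by Users of Pseudonymous Forums: The Delay Needed to Stay Unlinkable Forever

Claude

*Autonomous unpublished manuscript*

## Abstract

A person who uses several pseudonyms in one sitting can be linked across them by timing. Goldberg, Fanti and Shah showed how to hide one such batch by delaying posts, with no fake data. We ask what delay is needed when batching is a habit and the adversary never stops watching. We model a user's sessions as a Poisson process and write $m$ for the mean size of the batch containing a comment. We first design a mechanism that makes the timelines of a user's accounts *exactly* independent, for all time. Each user runs it alone, and the average delay after $t$ comments per account is $O(\sqrt{mt})$ mean inter-comment times. We then prove that this order is optimal for every balanced habit with $m\ge2$, even under one-sided $(\varepsilon,\delta)$-privacy with any finite $\varepsilon$ and any $\delta<1$. Users who never batch must be delayed too. Finally, when a platform may coordinate different users, we find the exact asymptotic mean-square cost. Coordination removes the factor $\sqrt m$, but not the factor $\sqrt t$.

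## 1 Introduction

Reviewers, Wikipedia editors and cryptocurrency holders often act under several pseudonyms, and they tend to complete their tasks in batches. Goldberg, Fanti and Shah [1] documented this behavior and showed that it lets an observer link pseudonyms. Fake events are unacceptable in these applications, so their defense is to post each event after a random delay. Their guarantee is a one-sided form of differential privacy, which conceals whether a given pair of events was batched.

People who batch, however, do so repeatedly. Consider an editor with a public account and a private one, who makes 30% of the edits on each account together with an edit on the other. An observer can ignore individual timestamps and count each account's edits per week. Delays of a few hours hardly change these counts, so the counts retain a correlation of about $0.3$. As a rough calculation, a hundred weeks of data put this three standard errors away from the value expected of two strangers. Every pair of edits is protected, and the accounts are linked anyway.

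This suggests a question. *Can delay alone make the accounts of a habitual batcher look like the accounts of strangers forever, and how much delay does it take?*

It is not evident that a pure guarantee is possible without a linearly growing backlog. When the user goes quiet, all of her accounts run out of comments together. No fake comment may fill the silence, yet the silences must look independent.

**Our contributions.** We measure time so that each account produces one comment per unit on average.

- We formulate long-run unlinkability under the constraints of [1]: comments may only be delayed, none may be invented, and all must eventually appear.
- We give a mechanism that users run on their own and that achieves perfect privacy with average delay $O(\sqrt{mt})$ at time $t$ (Theorem 1). The bound does not depend on the number of accounts or on which accounts are batched together.
- We prove a matching $\Omega(\sqrt{mt})$ lower bound for every habit in which all accounts have the same mean batch size $m\geq 2$ (Theorem 3). The bound for the batcher does not weaken as $\varepsilon$ grows.
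- We determine the optimal mean-square backlog, including its constant, when different users can be coordinated (Theorem 4). With $k$ accounts, coordination can reduce delay by a factor of order $\sqrt k$.

## 2 Related Work

The closest work is [1], which adapts one-sided differential privacy [2] to batching. Its neighboring inputs differ in one pair of comments, so applying its guarantee to $n$ batches gives a privacy parameter of $n\varepsilon$. Appendix C of [1] also gives a perfectly private queue in a distributional model. There, batched comments are additions to a steady stream, and the optimal worst-case delay equals their total number. In our model the batcher and the strangers comment at the same rate, and the secret is the dependence between accounts.

Long observation is known to defeat anonymity systems [3, 4], and comparing cumulative counts is a standard way to detect related flows [5]. Venkitasubramaniam, He and Tong [6] hide such relations by using independent transmission schedules. They keep to these schedules by sending dummy packets and dropping real ones, and neither is available here.

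Square-root scales are familiar in this area. Soltani et al. [7] prove a square-root law for covertly inserting packets into a Poisson stream. A translation-invariant matching of two independent Poisson processes on the line has a matching distance with infinite half moment [8, Theorem 2]. The exponent of $t$ in our results is therefore to be expected. To our knowledge, the following are new: attaining this exponent with exact independence and no dummy traffic, the tight dependence on batch size, and the exact cost under coordination.

Our mechanism borrows three ideas. It decomposes counts into dyadic intervals, as in private continual counting [9, 10]. It monitors them with noisy threshold tests in which only alarms are charged, as in the sparse vector technique [11]. It obtains independence by raising conditional probabilities to a fixed value, as in domination by product measures [12].

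## 3 Problem Formulation

**Comment Arrivals.** There are $k$ accounts, and $N_i(t)$ is the number of comments written on account $i$ during $(0,t]$. For an interval $I$, the number written during $I$ is $N_i(I)$. The accounts belong either to $k$ *strangers* or to one *batcher*. For strangers, $N_1,\dots,N_k$ are independent Poisson processes of rate $1$.

**Batching.** A *habit* $\nu$ assigns a rate $\nu_S\ge0$ to each nonempty set $S$ of accounts. Sessions of type $S$ form a Poisson process of rate $\nu_S$, independently over $S$. Each such session produces one comment on every account in $S$. Define
$$R_{ij}=\sum_{S\ni i,j}\nu_S,\qquad m_i=\sum_{j=1}^kR_{ij}=\sum_{S\ni i}|S|\,\nu_S .$$
We require $R_{ii}=1$, so that each account taken alone looks like a stranger's. The vector $N(t)$ has covariance matrix $tR$, and $m_i$ is the mean size of the batch containing a comment of account $i$. The habit is *balanced with batch size $m$* if $m_i=m$ for all $i$.

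**Comment Posting Mechanism.** A posting rule chooses the number $Y_i(t)$ of comments posted on account $i$ by time $t$. It may use the arrivals up to time $t$ and internal randomness. We call the nondecreasing, right-continuous path $Y_i$ a *timeline*. Each account posts its oldest comment first. The rule is *valid* if, almost surely, $Y_i(t)\le N_i(t)$ for all $t$ and $Y_i(t)\to\infty$.

As in [1], the mechanism knows who wrote each comment. It thus consists of one valid rule for the batcher and one for the strangers. We write $\mathbb P_\nu$ and $\mathbb P_0$ for the two cases. The mechanism is *local* if each stranger uses only their own arrivals and their own independent randomness. The batcher may always use all of her own accounts. A mechanism with no such restriction is *coordinated*.

**Privacy.** The adversary knows the habit and the mechanism and observes $Y=(Y_1,\dots,Y_k)$.

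**Definition (Unlinkability).** A mechanism is *$(\varepsilon,\delta)$-unlinkable* for $\nu$ if
$$\mathbb P_\nu[Y\in A]\le e^{\varepsilon}\,\mathbb P_0[Y\in A]+\delta \tag{1}$$
for every event $A$ determined by the timelines up to a finite time.

This is one-sided in the sense of [1], since it limits only the evidence *for* batching. Taking $\varepsilon=\delta=0$ gives perfect privacy.

**Utility.** The *backlog* of account $i$ is $Q_i(t)=N_i(t)-Y_i(t)$. The costs to the batcher and to the strangers are
$$b(t)=\frac1k\sum_i\mathbb E_\nu Q_i(t),\qquad u(t)=\frac1k\sum_i\mathbb E_0Q_i(t).$$
The total time that comments spend waiting during $(0,t]$ is $\int_0^t\sum_iQ_i(s)\,ds$, and $kt$ comments are expected in that period. The batcher's average delay is therefore $\frac1t\int_0^tb(s)\,ds$. In particular, a backlog of order $\sqrt{mt}$ means an average delay of the same order.

**Goal.** We seek the slowest growth of $b$ and $u$ that is compatible with (1).

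**Example: two habits.** Under *full batching*, every session uses all $k$ accounts. This habit is balanced with $m=k$. Under *random pairs*, each pair of accounts has rate $1/(k-1)$. This habit is balanced with $m=2$, although any two accounts are nearly uncorrelated when $k$ is large.

## 4 Theoretical Results

Section 4.1 presents our local mechanism, and Section 4.2 shows that its delay has optimal order. Section 4.3 treats coordinated mechanisms. Section 4.4 draws the consequence for mechanisms with bounded delay.

### 4.1 A Perfectly Private Local Algorithm

A natural first attempt is to post one comment per unit of time, staying a fixed margin behind the expected count. Arrivals eventually fall short of this schedule. The batcher's accounts then tend to stall together, which exposes her.

Algorithm 1 instead lets each account double its margin when it raises an *alarm*. An alarm is certain when arrivals are dangerously low, and has a smaller probability otherwise. The algorithm also raises decoy alarms, so that the total conditional probability of an alarm equals a value fixed in advance. Decoys only postpone real comments.

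---

**Algorithm 1: Decoy-Alarm Mechanism**

**Input:** the user's habit $\nu$ and a public bound $m\ge\max_im_i$.

Process the *epochs* $(T-1,2T-1]$, for $T=1,2,4,\dots$, in turn. At the start of an epoch, reset the clock to $0$ and erase the history of test outcomes. Give each account stage $r_i=1$ and credit $y_i=0$. At each time $n=1,\dots,T$, do the following.

1. Go through the intervals $I=(n-2^j,n]$ with $2^j$ dividing $n$, shortest first. For each $I$, and each account $i$ in turn, repeat this *test* until it passes:
   - Set $\displaystyle q_I=\frac{|I|^2}{8T^2}$, $\ \displaystyle\beta=\frac{2^{-r_i}}{\sqrt{m|I|}}$ and $\displaystyle f=\min\Big\{1,\ \frac{q_I}{2}e^{\beta(|I|-N_i(I))}\Big\}$.
   - Let $p=\mathbb E_\nu[f\mid\text{history of test outcomes}]$.
   - With probability $f$, raise a *real alarm*. Failing that, raise a *decoy alarm* with probability $(q_I-p)/(1-p)$. Failing both, *pass*.
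   - Append the outcome to the history. After an alarm of either kind, increase $r_i$ by $1$.
2. For each $i$, replace $y_i$ by $\max\{y_i,\lceil n-21\cdot2^{r_i}\sqrt{mT}\,\rceil\}$. Post one comment on account $i$ for each unit by which $y_i$ rose.

---

A stranger runs the same algorithm with $k=1$ and the same $m$.

**Theorem 1 (Privacy and Delay of the Decoy-Alarm Mechanism).** *For each $m\ge1$ there is a distribution $\mu_m$ on timelines with the following property. For every $k$ and every habit with $\max_im_i\le m$, Algorithm 1 is well defined and valid, and its timelines $Y_1,\dots,Y_k$ are independent with distribution $\mu_m$. Moreover,*
$$\mathbb E\,Q_i(t)\le202\sqrt{mt}\qquad\text{for all $i$ and all } t\ge0 .$$

The full proof is in Appendix A.1.

*Proof sketch.* The main task is to show that $p\le q_I$ after every history, however unlikely.

- A pass or a decoy is evidence of more arrivals. By Harris's inequality, such evidence can be discarded when bounding $p$ from above.
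- A real alarm is evidence of fewer arrivals, but at worst it multiplies some Poisson rates by $e^{-\beta}$.
- Each alarm halves the account's sensitivity in later tests. The evidence that one account can ever supply is thus bounded by a geometric series.
- Account $j$ affects account $i$ with weight $R_{ij}$, and these weights sum to at most $m$. The resulting shift in $N_i(I)$ is at most $\sqrt{m|I|}$, which is the scale of the test. ∎

If all users adopt the algorithm, the posting times of the whole forum have the same distribution no matter who owns which accounts. One-sided privacy allows a discount for strangers, in the manner of the zero-inflated delays of [1].

**Corollary 2.** *For every $\varepsilon\ge0$ and every habit with $\max_i m_i\le m$, there is a local $(\varepsilon,0)$-unlinkable mechanism with $b(t)\le202\sqrt{mt}$ and $u(t)\le202\,e^{-\varepsilon/k}\sqrt{mt}$.*

Indeed, let each stranger run Algorithm 1 with probability $e^{-\varepsilon/k}$ and otherwise post immediately. All of them run it with probability $e^{-\varepsilon}$, which gives (1).

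### 4.2 Optimality among Local Mechanisms

One might hope that a large $\varepsilon$, or a diffuse habit such as random pairs, would allow much less delay. Neither helps the batcher.

**Theorem 3 (Lower Bound for Local Mechanisms).** *There is a function $c$, with $c(m)>0$ for $m>1$ and $c(m)\ge\sqrt m/21$ for $m\ge2$, such that the following holds. Let $\nu$ be balanced with batch size $m>1$, and let $\varepsilon<\infty$ and $\delta<1$. Every local $(\varepsilon,\delta)$-unlinkable mechanism satisfies*
$$\liminf_{t\to\infty}\frac{b(t)}{\sqrt t}\ge(1-\delta)\,c(m),\qquad \liminf_{t\to\infty}\frac{u(t)}{\sqrt t}\ge(1-\delta)e^{-\varepsilon}c(m).$$
*If $m\ge2$, it also satisfies*
$$\liminf_{t\to\infty}\frac{u(t)}{\sqrt{mt}}\ge\frac1{58}\big((1-\delta)e^{-\varepsilon}\big)^{21/k}.$$

For balanced habits with $m\ge2$ and for $\delta=0$, this matches Corollary 2. Up to universal constants, the optimal long-run backlog is $\sqrt{mt}$ for the batcher and $e^{-\Theta(\varepsilon/k)}\sqrt{mt}$ for strangers. One mechanism achieves both.

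The proof is in Appendix A.3. For intuition, consider full batching with perfect privacy. The common arrival count falls $\sqrt{kt}$ below its mean with probability roughly $e^{-k/2}$. When it does, all $k$ timelines are at least that far behind. Independent timelines can match this probability only if a typical one is that far behind with constant probability. A rare joint shortage thus forces a routine individual delay.

### 4.3 Optimal Coordinated Algorithm

A platform that controls all posting times has another option: it can make strangers look correlated. Here we obtain the exact cost in mean square. Define $b_2(t)$ and $u_2(t)$ like $b(t)$ and $u(t)$, with $Q_i(t)^2$ in place of $Q_i(t)$. Let $\rho_1,\dots,\rho_k$ be the eigenvalues of $R$, and set
$$\Gamma=\sum_{j=1}^k(\sqrt{\rho_j}-1)^2 .$$

---

**Algorithm 2: Shadow Mechanism**

**Input:** the habit $\nu$ and the privacy parameter $\varepsilon$.

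Divide time into blocks of lengths $\ell_n=\sqrt n$. Let $V_n$ and $V_n'$ be the vectors of counts in block $n$ for the batcher and for strangers. Fix a coupling of them that minimizes $\mathbb E\|V_n-V_n'\|^2$.

1. If the accounts belong to strangers, then with probability $1-e^{-\varepsilon}$ post every comment immediately and skip step 2.
2. At the end of block $n$, one of $V_n,V'_n$ has been observed. Sample the other from its conditional distribution under the coupling. Post comments until $Y$ equals the coordinatewise minimum of $\sum_{l\le n}V_l$ and $\sum_{l\le n}V'_l$.

---

**Theorem 4 (Exact Cost under Coordination).** *For every habit and every finite $\varepsilon\ge0$, every $(\varepsilon,0)$-unlinkable mechanism satisfies*
$$\liminf_{t\to\infty}\frac{b_2(t)+e^{\varepsilon}u_2(t)}{t}\ge\frac\Gamma k .$$
*Algorithm 2 is valid and $(\varepsilon,0)$-unlinkable, and for it the ratio converges to $\Gamma/k$.*

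The proof is in Appendix A.4. Since $\sum_j\rho_j=k$, we always have $\Gamma/k<2$. Coordination therefore gives $b(t)\le\sqrt{2t}$ for large $t$, whatever the batch size. Random pairs do better still. Their eigenvalues are $2$ and, with multiplicity $k-1$, $1-\frac1{k-1}$, so $\Gamma\le(\sqrt2-1)^2+\frac1{k-1}<2$. The table compares the long-run values of $b(t)/\sqrt t$ at $\delta=0$.

| Habit | Every local mechanism | Algorithm 2 |
|---|---|---|
| Full batching | at least $\sqrt k/21$ | at most $\sqrt2$ |
| Random pairs | at least $\sqrt2/21$ | at most $\sqrt{2/k}$ |

Goldberg, Fanti and Shah ask whether coordination reduces delay in their model. In the long-run model it does, by an unbounded factor.

### 4.4 Impossibility of Bounded Delay

**Corollary 5.** *Suppose that $R_{ij}>0$ for some $i\ne j$, and that a local mechanism has $b(t)=o(\sqrt t)$ or $u(t)=o(\sqrt t)$. Then the distributions of $Y$ for the batcher and for strangers are mutually singular.*

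The proof is at the end of Appendix A.3. Singularity means that a patient adversary can make both error probabilities arbitrarily small. The corollary covers all mechanisms that add independent delays of bounded mean, including those of [1], whose guarantee concerns a single pair. It also shows that the batcher cannot protect herself unaided. If strangers post immediately, no amount of delay on her side suffices.

## 5 Practical Considerations for Implementation

### 5.1 Accounts with Different Rates

Suppose account $i$ has rate $\lambda_i=R_{ii}\le1$ under both hypotheses, and take $m\ge\max\{1,\max_i\sum_jR_{ij}\}$. In Algorithm 1, replace $|I|-N_i(I)$ by $\lambda_i|I|-N_i(I)$, and replace $n$ in the credit by $\lambda_in$. The proof in Appendix A.1 goes through with the same substitutions. The timelines remain independent, the distribution of $Y_i$ depends only on $(\lambda_i,m)$, and the backlog bound is unchanged.

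### 5.2 Sessions of Positive Length

Suppose that each comment is written within time $\tau$ of the start of its session. Every user can assign comments to the starts of their sessions and run Algorithm 1 with a lag of $\tau$. This shifts all timelines by the same amount. Privacy is preserved, and the expected backlog grows by at most $\tau$.

## 6 Discussion

Delay alone can hide a batching habit perfectly and forever, but the delay must keep growing and must be shared by people who do not batch. Our results are theoretical, and they have the following limits.

**Constants and computation.** The constants $1/21$ and $202$ are far apart, and the upper one is too large for deployment. Algorithm 1 also requires a user to know her own habit and to evaluate a conditional expectation. We do not give an efficient implementation.

**Other habits.** Theorem 1 holds for all habits, and Theorem 3 shows that its dependence on $\max_im_i$ cannot be improved in general. We have not determined the optimal delay for each unbalanced habit, or its dependence on $m$ as $m\to1$.

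**The adversary.** Our lower bounds are asymptotic and assume that the adversary knows the accounts' rates. A forum with a fixed closing date that tolerates $\delta>0$ may need less delay.

# Appendices

## A Proofs

### A.1 Proof of Theorem 1 (Privacy and Delay of the Decoy-Alarm Mechanism)

We use Harris's inequality [13] in its standard form. If $X$ is a finite family of independent real random variables, $g$ is bounded and coordinatewise nondecreasing, and $h$ is bounded and coordinatewise nonincreasing, then $\mathbb E[g(X)h(X)]\le\mathbb Eg(X)\,\mathbb Eh(X)$.

Fix an epoch of length $T$ and use its clock. Let $X_{S,n}$ count the sessions of type $S$ in $(n-1,n]$, for $1\le n\le T$. These are independent Poisson variables with means $\nu_S$, and
$$N_i(I)=\sum_{S\ni i}\sum_{n\in I}X_{S,n}.$$
A history of outcomes determines the account, interval and stage of every test in it, and also those of the next test.

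**Lemma 6 (Real alarms remain unlikely).** *After every history $H$ of positive probability, the next test has $p\le q_I$.*

*Proof.* We argue by induction on the length of $H$, so the earlier decoy probabilities are well defined. The likelihood $\mathbb P[H\mid X]$ has one factor for each earlier test.

A pass or a decoy contributes $1-f$ times a number that depends only on $H$. This factor is nondecreasing in $X$. A real alarm on account $j$ and interval $J$, with parameter $\beta'$, contributes
$$f=e^{-\beta'N_j(J)}\cdot\min\Big\{e^{\beta'N_j(J)},\ \frac{q_J}2e^{\beta'|J|}\Big\}.$$
The minimum is bounded and nondecreasing in $X$. Let $\mathcal A$ be the list of triples $(j,J,\beta')$ of the real alarms in $H$. Then
$$\mathbb P[H\mid X]=g(X)\exp\Big(-\sum_{S,n}\theta_{S,n}X_{S,n}\Big),\qquad \theta_{S,n}=\sum_{(j,J,\beta')\in\mathcal A}\beta'\,\mathbf 1[j\in S,\ n\in J],$$
where $g$ is nonnegative, bounded and nondecreasing.

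Let $\mathbb P'$ make the $X_{S,n}$ independent Poisson variables with means $\nu_Se^{-\theta_{S,n}}$. By Bayes' rule, the distribution of $X$ given $H$ has density $g/\mathbb E'g$ with respect to $\mathbb P'$. Suppose the next test has account $i$, interval $I$ and parameter $\beta$. Harris's inequality gives
$$\mathbb E\big[e^{-\beta N_i(I)}\mid H\big]\le\mathbb E'e^{-\beta N_i(I)}=e^{-\lambda'(1-e^{-\beta})}\le e^{-\lambda'\beta+\lambda'\beta^2/2}, \tag{2}$$
where $\lambda'=\sum_{S\ni i}\sum_{n\in I}\nu_Se^{-\theta_{S,n}}\le|I|$.

Since $1-e^{-\theta}\le\theta$,
$$|I|-\lambda'\le\sum_{(j,J,\beta')\in\mathcal A}R_{ij}\,\beta'\,|I\cap J| .$$
We have $|I\cap J|\le\sqrt{|I||J|}$, so an alarm raised at stage $r$ has $\beta'|I\cap J|\le2^{-r}\sqrt{|I|/m}$. Each account raises at most one alarm at each stage $r\ge1$. Hence
$$|I|-\lambda'\le\sum_jR_{ij}\sqrt{|I|/m}\le\sqrt{m|I|}. \tag{3}$$
Finally, $\beta\le1/(2\sqrt{m|I|})$ and $m\ge1$. Combining (2) and (3),
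$$p\le\frac{q_I}2\exp\Big(\beta(|I|-\lambda')+\frac{|I|\beta^2}2\Big)\le\frac{q_I}2e^{5/8}<q_I. \qquad∎$$

**Lemma 7 (Exact independence).** *Let $K_{i,I}$ be the number of alarms raised for account $i$ on interval $I$. These variables are independent, and $\mathbb P[K_{i,I}=l]=q_I^l(1-q_I)$ for $l\ge0$.*

*Proof.* Given any history, the next test raises an alarm with probability
$$p+(1-p)\frac{q_I-p}{1-p}=q_I .$$
So $K_{i,I}$ has the stated distribution given the history before the first test of $(i,I)$. In particular, it is finite almost surely. The pairs $(i,I)$ are processed in a fixed order, and independence follows. ∎

Different epochs use disjoint arrivals and fresh randomness, so their alarm counts are independent. The timeline $Y_i$ is a deterministic function of the alarm counts of account $i$, and this function depends only on $m$. The timelines are therefore independent, with a common distribution $\mu_m$ that does not depend on $k$ or $\nu$.

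**Lemma 8 (No fake data).** *At each time $n$ of the epoch, the credit satisfies $y_i\le N_i((0,n])$.*

*Proof.* A test can pass only if $f<1$. If an interval $I$ of length $2^{-d}T$ passes at stage $r$, it follows that
$$|I|-N_i(I)<2^r\sqrt{m|I|}\,\ln\frac2{q_I}=2^r\sqrt{mT}\cdot2^{-d/2}(2d+4)\ln2 .$$
The binary expansion of $n$ partitions $(0,n]$ into intervals of distinct lengths, each of which is tested by time $n$. When step 2 is reached, each has passed at a stage no greater than the current $r_i$. Since $\ln2\sum_{d\ge0}(2d+4)2^{-d/2}<21$, we obtain
$$N_i((0,n])>n-21\cdot2^{r_i}\sqrt{mT}.$$
The left side is a nonnegative integer and is nondecreasing in $n$. The claim follows by induction on $n$. ∎

Summing over epochs gives $Y_i(t)\le N_i(t)$ for all $t$.

It remains to bound the backlog. The final stage of account $i$ in an epoch is $r_i^*=1+\sum_IK_{i,I}$. We have $q_I\le1/8$ and $\sum_Iq_I\le\sum_{d\ge0}2^d4^{-d}/8=1/4$. By Lemma 7,
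$$\mathbb E\,2^{r_i^*}=2\prod_I\Big(1+\frac{q_I}{1-2q_I}\Big)\le2e^{1/3}<2.8 .$$
At time $n$ of the epoch, the credit is at least $n-21\cdot2^{r_i^*}\sqrt{mT}$.

Return to the global clock and let $t\ge1$. The epochs that meet $(0,\lfloor t\rfloor]$ have lengths that are distinct powers of two, each at most $t$. Since $\mathbb EN_i(t)=t$,
$$\mathbb E\,Q_i(t)\le1+21\cdot2.8\cdot\frac{\sqrt{mt}}{1-2^{-1/2}}\le202\sqrt{mt}.$$
For $t<1$, we have $\mathbb EQ_i(t)\le t\le\sqrt t$. The bound implies that $Y_i(t)/t\to1$ in probability. As $Y_i$ is nondecreasing, $Y_i(t)\to\infty$ almost surely, and the rule is valid. ∎

### A.2 Preliminaries for the Lower Bounds

Let $L_\nu$ and $L_0$ be the distributions of the entire path $Y$ under $\mathbb P_\nu$ and $\mathbb P_0$. The events satisfying (1) are closed under monotone limits, and they include the algebra of finite-horizon events. By the monotone class theorem, (1) holds for every measurable $A$.

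Define the normalized shortfalls of arrivals and of posts by
$$G_i(t)=\frac{t-N_i(t)}{\sqrt t},\qquad Z_i(t)=\frac{t-Y_i(t)}{\sqrt t}=G_i(t)+\frac{Q_i(t)}{\sqrt t}.$$
The next lemma is the mixing form of the central limit theorem, due to Rényi [14]. We include its short proof. It also applies to strangers, for whom $R$ is the identity matrix $\mathrm{Id}$.

**Lemma 9 (Mixing).** *Let $w$ be any bounded random variable on the same probability space as the arrivals. Let $F$ be bounded and Lipschitz on $\mathbb R^k$, and let $G\sim\mathcal N(0,R)$. Then $\mathbb E[wF(G(t))]\to\mathbb Ew\cdot\mathbb EF(G)$ as $t\to\infty$.*

*Proof.* We may replace $w$ by its conditional expectation given all arrivals. By martingale convergence, this is an $L^1$ limit of bounded variables that each depend on the arrivals up to a finite time. It thus suffices to treat $w$ depending on the arrivals up to a fixed time $s$. The vector with coordinates $(t-s-N_i((s,t]))/\sqrt t$ is independent of such a $w$. It converges in distribution to $G$, and its distance from $G(t)$ tends to zero. ∎

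### A.3 Proof of Theorem 3 (Lower Bound for Local Mechanisms)

Let $\xi$ be a standard normal variable and let $\Psi(z)=\mathbb E(\xi-z)^+$. For $z\ge0$, define
$$c(m,z)=\sqrt m\;e^{-1-z/\sqrt m}\Big(e^{1/2-\Psi(z)/\sqrt m}-e^{1/(2m)}\Big),\qquad c(m)=\sup_{z\ge0}c(m,z).$$
Since $\Psi(z)\to0$ as $z\to\infty$, we have $c(m)>0$ for $m>1$. The ratio $c(m,1)/\sqrt m$ is increasing for $m\ge2$. Using $\Psi(1)<0.084$, its value at $m=2$ exceeds $0.048>1/21$.

Fix $z\ge0$ and define
$$\varphi(x)=\sqrt m\,\exp\Big(\frac{\min\{x-\sqrt m-z,\ 0\}}{\sqrt m}\Big).$$
This function is nondecreasing and $1$-Lipschitz, with values in $(0,\sqrt m]$. Consequently,
$$0\le\varphi(Z_i(t))-\varphi(G_i(t))\le Q_i(t)/\sqrt t. \tag{4}$$
For $G\sim\mathcal N(0,R)$, put $\gamma=\big(\mathbb E\prod_i\varphi(G_i)\big)^{1/k}$ and $a=\mathbb E\varphi(\xi)$.

**Lemma 10 (Gaussian gap).** $\gamma-a\ge c(m,z)$.

*Proof.* By balance, $W=m^{-1/2}\sum_iG_i$ has variance $k$, and its covariance with each $G_i$ is $\sqrt m$. Under the measure $\mathbb P'$ with density $e^{W-k/2}$, each $G_i$ is therefore distributed as $\xi+\sqrt m$, and $W$ has mean $k$. By Jensen's inequality,
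$$\gamma^k=\mathbb E'\Big[e^{-W+k/2}\prod_i\varphi(G_i)\Big]\ge\exp\Big(-\frac k2+k\,\mathbb E\ln\varphi(\xi+\sqrt m)\Big).$$
Since $\mathbb E\min\{\xi-z,0\}=-z-\Psi(z)$, this gives $\gamma\ge\sqrt m\,e^{-1/2-(z+\Psi(z))/\sqrt m}$. Removing the truncation from $\varphi$ gives $a\le\sqrt m\,e^{-1-z/\sqrt m+1/(2m)}$. Subtracting proves the lemma. ∎

**Step 1: the common part of the two distributions.** By the Lebesgue decomposition, the path space splits into sets $D$, $D_\nu$ and $D_0$ with two properties. The measures $L_\nu$ and $L_0$ are equivalent on $D$, and $L_0(D_\nu)=L_\nu(D_0)=0$. Applying (1) to $D_\nu$ and to $D\cup D_\nu$ gives
$$L_\nu(D)\ge1-\delta,\qquad L_0(D)\ge(1-\delta)e^{-\varepsilon}. \tag{5}$$

**Step 2: taking limits.** Locality implies that $L_0$ is a product $L_{0,1}\otimes\dots\otimes L_{0,k}$. The variable $\varphi(Z_i(t))$ is a bounded function of $Y_i$ alone. Every sequence of times tending to infinity therefore has a subsequence $t_n$ along which, for each $i$, this function converges weakly in $L^2(L_{0,i})$. Call the limit $\psi_i$. It is a function of $Y_i$ with values in $[0,\sqrt m]$. It suffices to prove the bounds along every such subsequence.

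For every $w\in L^1(L_0)$, we have
$$\int w\,\varphi(Z_i(t_n))\,dL_0\to\int w\,\psi_i\,dL_0,\qquad \int w\prod_i\varphi(Z_i(t_n))\,dL_0\to\int w\prod_i\psi_i\,dL_0. \tag{6}$$
When $w$ is the indicator of a product set, this follows from Fubini's theorem. Such indicators span a dense subspace of $L^1(L_0)$, and the other factors are uniformly bounded, so (6) holds in general. In particular, we may take $w=\mathbf 1_A\,dL_\nu/dL_0$ for any measurable $A\subseteq D$.

**Step 3: a pointwise inequality.** For measurable $A\subseteq D$, relations (4) and (6) and Lemma 9 give
$$\int_A\prod_i\psi_i\,dL_\nu\ge\lim_n\mathbb E_\nu\Big[\mathbf 1_A(Y)\prod_i\varphi(G_i(t_n))\Big]=L_\nu(A)\,\gamma^k .$$
Hence $\prod_i\psi_i\ge\gamma^k$ almost everywhere on $D$, under either measure. By the inequality of arithmetic and geometric means,
$$\frac1k\sum_i\psi_i\ge\gamma\qquad\text{almost everywhere on }D. \tag{7}$$

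**Step 4: the backlog.** By (4), (6), (7) and Lemma 9,
$$\liminf_n\frac{b(t_n)}{\sqrt{t_n}}\ge\lim_n\frac1k\sum_i\mathbb E_\nu\Big[\mathbf 1_D(Y)\big(\varphi(Z_i(t_n))-\varphi(G_i(t_n))\big)\Big]\ge L_\nu(D)(\gamma-a).$$
The same computation under $\mathbb P_0$ gives $\liminf_nu(t_n)/\sqrt{t_n}\ge L_0(D)(\gamma-a)$. Now apply (5) and Lemma 10, and take the supremum over those $z$ with $c(m,z)>0$. This proves the first two bounds.

**Step 5: the last bound.** Let $m\ge2$ and $z=1$. Under $\mathbb P_0$, relations (4) and (6) and Lemma 9 give $\int_A\psi_i\,dL_0\ge aL_0(A)$ for every $A$. So $\psi_i\ge a$ almost everywhere. The variables $v_i=(\psi_i-a)/\sqrt m$ are thus independent under $L_0$ and lie in $[0,1]$.

Let $\bar v=\frac1k\sum_i\mathbb E_0v_i$. Repeating Step 4 under $\mathbb P_0$ without the indicator shows that $\liminf_nu(t_n)/\sqrt{mt_n}\ge\bar v$. By (7), $\sum_iv_i\ge k/21$ almost everywhere on $D$, and so $\bar v>0$.

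If $\bar v\ge1/21$, we are done. Otherwise, put $x=1/(21\bar v)>1$. Convexity gives $x^{v_i}\le1+(x-1)v_i$. By Markov's inequality and independence,
$$L_0(D)\le x^{-k/21}e^{(x-1)k\bar v}\le(21e\,\bar v)^{k/21}.$$
Since $21e<58$, the last bound follows from (5). ∎

*Proof of Corollary 5.* The proof above used only the distribution of the arrivals, the inequality $Y\le N$, independence of the strangers' timelines, and (1). It therefore applies to accounts $i$ and $j$ alone, whose arrivals form a balanced habit with batch size $1+R_{ij}>1$. If $L_\nu$ and $L_0$ are not mutually singular, their total variation distance $\delta$ is less than $1$, and (1) holds with $\varepsilon=0$. Then both $b(t)$ and $u(t)$ are $\Omega(\sqrt t)$, a contradiction. ∎

### A.4 Proof of Theorem 4 (Exact Cost under Coordination)

For two distributions on $\mathbb R^k$, let $W_2^2$ be the minimum of $\mathbb E\|V-V'\|^2$ over their couplings. We use three published facts.

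- $W_2^2(\mathcal N(0,R),\mathcal N(0,\mathrm{Id}))=\operatorname{tr}(R+\mathrm{Id}-2R^{1/2})=\Gamma$ [15].
- $W_2$ is lower semicontinuous under weak convergence [16, Chapter 6].
- $W_2$ is continuous under weak convergence when second moments also converge [16, Chapter 6].

**Lower bound.** By (1) with $\delta=0$, the density $h=dL_\nu/dL_0$ exists and is at most $e^\varepsilon$. Let $\widetilde{\mathbb P}$ have density $h(Y)$ with respect to $\mathbb P_0$. Then $Y$ has the same distribution under $\widetilde{\mathbb P}$ as under $\mathbb P_\nu$.

Fix $t$ and sample $y$ from this common distribution of $Y(t)$. Sample $V$ and $V'$ from the conditional distributions of $N(t)$ given $Y(t)=y$, under $\mathbb P_\nu$ and $\widetilde{\mathbb P}$ respectively. Both $V-y$ and $V'-y$ have nonnegative coordinates, so
$$\mathbb E\|V-V'\|^2\le\mathbb E\|V-y\|^2+\mathbb E\|V'-y\|^2\le k\big(b_2(t)+e^\varepsilon u_2(t)\big).$$
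By Lemma 9, $G(t)$ converges in distribution to $\mathcal N(0,R)$ under $\mathbb P_\nu$. By the same lemma with $w=h(Y)$, it converges to $\mathcal N(0,\mathrm{Id})$ under $\widetilde{\mathbb P}$. Dividing by $t$ and using lower semicontinuity proves the bound.

**Upper bound.** First take $\varepsilon=0$. Under either hypothesis, the pairs $(V_n,V_n')$ are independent over $n$ and follow the chosen couplings. So $Y$ has the same distribution in both cases. Write $M_n=\sum_{l\le n}V_l$ and $M'_n=\sum_{l\le n}V'_l$. Their coordinatewise minimum is nondecreasing, never exceeds the true arrival count, and tends to infinity. The rule is therefore valid.

Let $t_n$ be the end of block $n$. In each coordinate, one of $M_n-Y(t_n)$ and $M_n'-Y(t_n)$ is zero. The differences $V_l-V_l'$ are independent and have mean zero. Hence
$$k\big(b_2(t_n)+u_2(t_n)\big)=\mathbb E\|M_n-M_n'\|^2=\sum_{l\le n}\mathbb E\|V_l-V_l'\|^2 .$$
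After centering and dividing by $\sqrt{\ell_l}$, the vectors $V_l$ and $V'_l$ have covariances exactly $R$ and $\mathrm{Id}$, and they converge to the corresponding Gaussians. By continuity of $W_2$, the $l$-th term is $(\Gamma+o(1))\ell_l$. The sum is thus $(\Gamma+o(1))t_n$.

For $t_n\le t<t_{n+1}$, the backlog differs from its value at $t_n$ only by new arrivals. These have $L^2$ norm $O(\sqrt n)$, which is $o(\sqrt t)$ because $t_n$ has order $n^{3/2}$. The limit therefore holds along all times.

For $\varepsilon>0$, the strangers follow the rule just analyzed with probability $e^{-\varepsilon}$, and otherwise have no backlog. This gives $L_0\ge e^{-\varepsilon}L_\nu$, which is (1). It also leaves $b_2+e^\varepsilon u_2$ equal to its value at $\varepsilon=0$. ∎
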